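\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=2.54cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}

\title{\bf Heavy tails beat the $\sqrt d$ speed limit of divergence-decreasing algorithms on smooth strongly convex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many black-box optimization methods move their sampling distribution closer, in Kullback-Leibler divergence, to its own restriction to the best fraction $q$ of its mass. This divergence-decrease condition improves a quantile of the objective at each iteration, but it does not say how many iterations are needed. We show that, in high dimension $d$, the answer depends on the tails of the proposals. With log-concave proposals and fixed $q$, no algorithm satisfying the condition converges on a strongly convex objective at a linear rate better than $O(1/\sqrt d)$. The same limit holds for the mixture-based maximum likelihood algorithm, with any number of log-concave components. In contrast, with Student proposals of any fixed degree of freedom, including Cauchy proposals, we obtain the rate $1/(\mathrm{poly}(\kappa)\ln^9 d)$. The algorithm is a damped form of the heavy-tailed method of Guilmeau, Chouzenoux and Elvira, with a shape matrix that is periodically relaxed to the identity. The result holds for $q<1/2$, for every increasing transform of a smooth strongly convex function with condition number $\kappa$, and from every isotropic initial proposal, provided $d\ge \mathrm{poly}(\kappa)\ln^8 d$. It holds with high probability when each iteration uses $d^2\,\mathrm{poly}(\kappa)$ samples, up to logarithmic factors.
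\end{abstract}

\medskip
\noindent{\bf MSC2020 Subject Classification.} 90C56, 90C25, 62B11, 68Q25.

\section{Introduction}

A standard way to minimize a black-box function is to draw points from a proposal distribution, rank them, and refit the proposal to the best ones. The cross-entropy (CE) method \cite{kroese}, the rank-$\mu$ update of the CMA-ES \cite{rankmu} and information-geometric optimization (IGO) \cite{ollivier,akimoto} all follow this pattern. The points of one iteration can be evaluated in parallel, so the number of iterations measures the sequential cost of these methods.

Guilmeau, Chouzenoux and Elvira \cite{gce} isolated a property that such methods share in the infinite-sample limit. The new proposal is closer than the old one, in Kullback-Leibler (KL) divergence, to the old proposal truncated to its elite set. They proved that this condition improves a quantile of the objective, and they verified it for IGO, for a mixture-based algorithm and for an algorithm with Student proposals. They also noted that such one-step guarantees had not been connected with convergence results, and they raised the question of how the degree of freedom of the Student proposals should be selected.

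Existing evidence suggests that heavy tails are of little use in high dimension. Spherical Cauchy mutations have the same order of local convergence as Gaussian ones \cite{rudolph}. Heavy tails appear to help only when the large steps lie in a suitable low-dimensional subspace \cite{whenheavy}. Cauchy proposals have been found to fall behind Gaussian ones as the dimension grows \cite{sanyang}. The arguments in favour of heavy tails mostly concern the escape from local minima \cite{schaul}.

We prove that heavy tails have a different benefit, which grows with the dimension and is already present on the simplest objectives. We make three contributions.
\begin{itemize}
\item We establish a speed limit for the whole framework (Theorem~\ref{thm:limit}). With log-concave proposals, the log-volume of the elite set falls by at most $O(\sqrt d)$ per iteration on average, on any objective without plateaus. Dividing the error on a strongly convex objective by $1/\epsilon$ thus takes $\Omega(\sqrt d\,\ln(1/\epsilon))$ iterations as $\epsilon\to0$. The mixture-based algorithm of \cite{gce} obeys the same limit. For Student proposals with $\nu\ge1$ degrees of freedom, $\sqrt d$ is replaced by $\sqrt{\min(\nu,d)}$.
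\item We show that, for fixed $\nu$, the limit for Student proposals is attained up to a factor $\mathrm{poly}(\kappa,\ln d)$ (Theorem~\ref{thm:main}). This concerns increasing transforms of smooth strongly convex functions with condition number $\kappa$, an elite fraction below $1/2$, and $d$ above a threshold polynomial in $\kappa$. The algorithm is the heavy-tailed method of \cite{gce} with two learning rates and a periodic relaxation of the shape matrix. It uses only ranks, has no separate step-size rule, and the result holds with finite samples.
\item We show that the relaxation is needed in our analysis only for extremely high accuracy. Without it, the damped algorithm divides the error by $1/\epsilon$ in $\mathrm{poly}(\kappa,\ln(d/\epsilon))$ iterations, for suitable learning rates, provided $d$ exceeds another such polynomial and the initial scale is not too small.
\end{itemize}

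We now relate these results to earlier work. Convergence analyses of IGO have concentrated on Gaussian proposals and quadratic objectives, in continuous time \cite{beyer} or, recently, in discrete time \cite{kimura}. Linear convergence is also known for rank-based methods whose step size is controlled by a separate rule, see for instance \cite{gissler,rankzo}. Those methods are not designed to decrease a divergence, and our speed limit does not apply to them. The closest precedent for the limit is the result of Kalai and Vempala \cite{kv} that $\sqrt d$ phases are optimal, in the worst case, for a class of annealing schemes with overlapping log-concave distributions. Our bound holds on every objective, and its proof rests on the concentration of information \cite{bm,fmw}. We are not aware of an earlier iteration bound, polylogarithmic in the dimension, for an algorithm satisfying the divergence-decrease condition.

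Section~\ref{sec:prelim} sets the notation. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:concl} lists open questions.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Problem setting and the divergence-decrease condition}

We minimize a measurable function $f:\R^d\to\R$ whose level sets $\{f=u\}$ have zero Lebesgue measure. Fix $q\in(0,1)$ and let $\ell=\ln(1/q)$. Given a proposal density $p_k$, let $Q_k$ be the largest $q$-quantile of $f$ under $p_k$. The \emph{elite set} and the \emph{target} are
\[
S_k=\{f\le Q_k\},\qquad \pi_k=p_k\mathbf 1_{S_k}/q ,
\]
so that $KL(\pi_k,p_k)=\ell$. Iteration $k$ is \emph{divergence-decreasing} if
\begin{equation}\label{eq:dd}
\Delta_k:=KL(\pi_k,p_k)-KL(\pi_k,p_{k+1})\ge0 .
\end{equation}
By Jensen's inequality, $p_{k+1}(S_k)\ge e^{\Delta_k}q$ \cite[Proposition 1]{gce}. For proposals with full support and the objectives below, \eqref{eq:dd} therefore gives $Q_{k+1}\le Q_k$.

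Let $\mathcal F_\kappa$ be the class of functions $f=\phi\circ h$, where $\phi$ is strictly increasing and $h$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. Let $x^*$ be the minimizer of $h$. We measure the error by
\[
\err_k=\max_{x\in S_k}h(x)-h(x^*),
\]
which is the $q$-quantile of $h-h(x^*)$ under $p_k$. We say that the rate is at least $v$ if $\err_k=O(e^{-vk})$.

We write $H(p)$ for the differential entropy, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\subsection{Mixture and Student proposals}

The mixture-based algorithm \cite[Algorithm 3]{gce} uses $p_k=\sum_j\lambda^{(j)}_kp^{(j)}_k$. With the responsibilities $\varrho^{(j)}=\lambda_k^{(j)}p_k^{(j)}/p_k$, it sets $\lambda_{k+1}^{(j)}=\E_{\pi_k}\varrho^{(j)}$ and takes for $p_{k+1}^{(j)}$ a maximizer of $\E_{\pi_k}[\varrho^{(j)}\ln p]$ over the family of components.

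The Student distribution with $\nu>0$ degrees of freedom, location $\mu$ and scale matrix $\Sigma$ is the law of
\[
X=\mu+LY/r,\qquad L=\Sigma^{1/2},\quad Y\sim\mathcal N(0,I),\quad \nu r^2\sim\chi^2_\nu,
\]
with $Y$ and $r$ independent. Let $\tilde X=L^{-1}(X-\mu)$ and $\gamma=(\nu+d)/(\nu+|\tilde X|^2)=\E[r^2\mid X]$. With $S$ the elite set and $\pi$ the target, define
\begin{equation}\label{eq:stats}
G=\E_\pi[\gamma]=\E[r^2\mid S],\quad b=\E_\pi[\gamma\tilde X]=\E[rY\mid S],\quad M=\E_\pi[\gamma\tilde X\tilde X^\top]=\E[YY^\top\mid S].
\end{equation}
Testing against unit vectors and matrices and using the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:apriori}
0<G\le 1/q,\qquad |b|\le q^{-1/2},\qquad \|M-I\|_F\le (2/q)^{1/2}.
\end{equation}
In this notation, the heavy-tailed algorithm \cite[Algorithm 4]{gce} reads
\begin{equation}\label{eq:alg4}
\mu'=\mu+Lb/G,\qquad \Sigma'=L\,(M/G-bb^\top/G^2)\,L .
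\end{equation}
The division by $G$ is the one used to accelerate the EM algorithm for Student models \cite{ktv,lrw}. With $N$ samples, $G$, $b$ and $M$ are estimated by averaging $\gamma$, $\gamma\tilde X$ and $\gamma\tilde X\tilde X^\top$ over the best $\lceil qN\rceil$ samples.

\section{The speed of divergence-decreasing algorithms}\label{sec:main}

We prove the speed limit in Section~\ref{sec:limit}. We state the result on heavy-tailed proposals in Section~\ref{sec:heavy} and prove it in Section~\ref{sec:proof}.

\subsection{A speed limit for light-tailed proposals}\label{sec:limit}

\subsubsection{Main result}

We use the following result of \cite{fmw}. If $p$ is a log-concave density on $\R^d$, $X\sim p$ and $U=-\ln p(X)-H(p)$, then
\begin{equation}\label{eq:fmw}
\ln\E e^{aU}\le d\,(-a-\ln(1-a))\qquad\text{for all }a<1 .
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $\pi$ and $p$ be densities with $KL(\pi,p)\le B$.
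\begin{itemize}
\item[$(i)$] If $p$ is log-concave, then $-\sqrt{2dB}-B\le H(\pi)-H(p)\le\sqrt{2dB}$.
\item[$(ii)$] If $p$ is a Student density with $\nu\ge1$, then $|H(\pi)-H(p)|\le c_0(\sqrt{dmB}+mB)$, where $m=1+d/\nu$ and $c_0$ is an absolute constant.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $KL(\pi,p)=B$. Then $\E_\pi U=H(\pi)+B-H(p)$, and the Donsker-Varadhan inequality gives $a\,\E_\pi U\le B+\ln\E_pe^{aU}$.

$(i)$ The right-hand side of \eqref{eq:fmw} is at most $da^2/2$ for $a\le0$, and at most $da^2/(2(1-a))$ for $0\le a<1$. Optimizing over $a$ gives $-\sqrt{2dB}\le\E_\pi U\le\sqrt{2dB}+B$.

$(ii)$ Here $U=-\frac{\nu+d}2(\ln R-\E\ln R)$, where $R=\nu/(\nu+|\tilde X|^2)$ has the Beta$(\nu/2,d/2)$ law. For $|x|\le\nu/4$, the second derivative of $x\mapsto\ln\E R^{-x}$ is
\[
\sum_{j\ge0}\Big[(\tfrac\nu2-x+j)^{-2}-(\tfrac{\nu+d}2-x+j)^{-2}\Big]\le\int_{\nu/4}^{\nu/4+d/2}\sum_{j\ge0}\frac{2\,dz}{(z+j)^3}=O\Big(\frac d{\nu(\nu+d)}\Big).
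\]
Hence $\ln\E_pe^{aU}=O(a^2dm)$ for $|a|\le1/(2m)$, and we optimize over $a$ in this range.
\end{proof}

\begin{theorem}\label{thm:limit}
For every $k\ge0$ we have $\ln\vol(S_k)\ge H_0-(k+1)\,d\,v$ in each of the following cases.
\begin{itemize}
\item[$(i)$] The proposals are log-concave and satisfy \eqref{eq:dd}. Here $H_0=H(p_0)$ and $v=\sqrt{8\ell/d}+\ell/d$.
\item[$(ii)$] The proposals are generated by the mixture-based algorithm, with any number of log-concave components and positive initial weights. Here $H_0=\min_jH(p_0^{(j)})$ and $v$ is as in $(i)$.
\item[$(iii)$] The proposals are Student densities with degrees of freedom $\nu_k\ge\nu\ge1$ and satisfy \eqref{eq:dd}. Here $H_0=H(p_0)$ and $v=4c_0(\sqrt{\ell/\bar\nu}+\ell/\bar\nu)$, with $\bar\nu=\min(\nu,d)$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Both $KL(\pi_i,p_i)$ and $KL(\pi_i,p_{i+1})$ are at most $\ell$. Lemma~\ref{lem:entropy} gives
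\[
H(\pi_i)\ge H(p_i)-\sqrt{2d\ell}-\ell,\qquad H(p_{i+1})\ge H(\pi_i)-\sqrt{2d\ell}.
\]
We chain these inequalities and use $H(\pi_k)\le\ln\vol(S_k)$. The proof of $(iii)$ is the same, since $m\le 2d/\bar\nu$.

$(ii)$ We have $\varrho^{(j)}\pi_i=\lambda_i^{(j)}p_i^{(j)}\mathbf 1_{S_i}/q$. So the components interact only through the sets $S_i$. Let $\pi_i^{(j)}$ be $p_i^{(j)}$ conditioned on $S_i$, and let $\ell^{(j)}_i=-\ln p_i^{(j)}(S_i)$. Then
\[
KL(\pi_i^{(j)},p_{i+1}^{(j)})\le KL(\pi_i^{(j)},p_i^{(j)})=\ell_i^{(j)},\qquad \lambda_{i+1}^{(j)}=\lambda_i^{(j)}e^{\ell-\ell_i^{(j)}} .
\]
The weights sum to one, so some $j$ has $\lambda_{k+1}^{(j)}\ge\lambda_0^{(j)}$. For this $j$, $\sum_{i\le k}\ell_i^{(j)}\le(k+1)\ell$. We apply the argument of $(i)$ to this component and use the concavity of the square root.
\end{proof}

\begin{corollary}\label{cor:limit}
In the setting of Theorem~\ref{thm:limit}, let $f\in\mathcal F_\kappa$ and define $\sigma_0$ by $H_0=H(\mathcal N(0,\sigma_0^2I))$. Then $\err_k\ge\frac12d\sigma_0^2\,e^{-2(k+1)v}$ for all $k$.
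\end{corollary}

\begin{proof}
The set $S_k$ lies in a ball of radius $\sqrt{2\err_k}$. By the maximum entropy property of Gaussians, the log-volume of this ball is at most $H(\mathcal N(0,2\err_kI/d))$.
\end{proof}

\subsubsection{Discussion}

Case $(i)$ covers the idealized Gaussian CE method, Gaussian IGO-ML with any step size in $(0,1]$ \cite[Proposition 5]{gce}, and any other way of choosing log-concave proposals that satisfies \eqref{eq:dd}. Stronger selection does little, since $q=1/N$ only gives $v=O(\sqrt{\ln N/d})$ for $\ln N\le d$. Fitting the target more closely does not help either. The exact fit $p_{k+1}=\pi_k$, started from a uniform law, divides the volume by only $1/q$ per iteration.

\begin{remark}
The R\'enyi conditions of order $a\in(0,1)$ in \cite{gce} lead to the same limit, with a constant depending on $a$. They imply $\int p_k^ap_{k+1}^{1-a}\ge q$. The density $\tilde\pi\propto p_k^ap_{k+1}^{1-a}$ then satisfies $a\,KL(\tilde\pi,p_k)+(1-a)KL(\tilde\pi,p_{k+1})\le\ell$, and it can replace $\pi_k$ in the comparison of $H(p_k)$ with $H(p_{k+1})$.
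\end{remark}

\subsection{A polylogarithmic rate with heavy-tailed proposals}\label{sec:heavy}

\subsubsection{Proposed algorithm}

We write $\Sigma=\sigma^2C$ and call $C$ the \emph{shape}. Algorithm~\ref{alg:damped} uses the statistics \eqref{eq:stats}, with a learning rate $\eta$ for the location and scale and a learning rate $\beta$ for the shape. For $\eta=\beta=1$ it is \eqref{eq:alg4} with second moments taken about the old location. In the Gaussian limit $\nu\to\infty$ we have $G=1$, and it becomes the rank-$\mu$ update of the CMA-ES.

\begin{algorithm}[H]
\caption{Damped heavy-tail ML algorithm}\label{alg:damped}
\begin{algorithmic}
\STATE Choose $\mu_0$, $\sigma_0>0$ and $\eta,\beta\in(0,1)$, and set $C_0=I$.
\FOR{$k=0,1,\dots$}
\STATE Compute $G_k$, $b_k$, $M_k$ for the proposal $(\mu_k,\Sigma_k=\sigma_k^2C_k)$, and set $\alpha_k=1+\eta(G_k-1)$.
\STATE Set $\mu_{k+1}=\mu_k+(\eta/\alpha_k)\,\Sigma_k^{1/2}b_k$ and $\sigma_{k+1}^2=\sigma_k^2/\alpha_k$.
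\STATE Set $C_{k+1}=C_k^{1/2}\big(I+\beta(M_k-I)\big)C_k^{1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To run for an unlimited time, we return the shape to the identity at intervals. We do this gradually, so that \eqref{eq:dd} is preserved.

\begin{algorithm}[H]
\caption{Damped heavy-tail ML algorithm with relaxation}\label{alg:cyclic}
\begin{algorithmic}
\STATE Initialize as in Algorithm~\ref{alg:damped}, and choose integers $n$ and $T$.
\LOOP
\STATE \emph{Adaptation phase.} Run Algorithm~\ref{alg:damped} from the current proposal for $T$ iterations, stopping earlier if $\|C_k\|>d/n^3$. Let $\bar C$ be the last shape.
\STATE \emph{Relaxation phase.} For $j=1,\dots,n^2$, update $\mu$ and $\sigma$ as in Algorithm~\ref{alg:damped}, and set the shape to $\bar C^{\,1-j/n^2}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Every iteration of both algorithms has the form
\begin{equation}\label{eq:step}
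\mu'=\mu+L\xi,\qquad \sigma'^2=\sigma^2/\alpha,\qquad C'=C^{1/2}(I+E)C^{1/2}.
\end{equation}

\begin{proposition}\label{prop:em}
Let $F(m,x)=m-m/x-\ln x$. Any step \eqref{eq:step} satisfies, with the exact statistics \eqref{eq:stats},
\begin{equation}\label{eq:em}
2\Delta\ge\nu F(G,\alpha)+\Big[\tr M-\tr\big((I+E)^{-1}M\big)-\ln\det(I+E)\Big]+(2b-G\xi)^\top(I+E)^{-1}\xi .
\end{equation}
In particular, Algorithm~\ref{alg:damped} with exact statistics satisfies \eqref{eq:dd} on every objective.
\end{proposition}

\begin{proof}
We work with the variable $\tilde X$. The new proposal is the mixture of $\mathcal N(\xi,(I+E)/z)$ over a Gamma variable $z$ with shape $\nu/2$ and mean $\alpha$. The old proposal corresponds to $\xi=0$, $E=0$, $\alpha=1$. Twice the log-ratio of the two joint densities at $(x,z)$ is
\[
\nu F(z,\alpha)-\ln\det(I+E)-z(x-\xi)^\top(I+E)^{-1}(x-\xi)+z|x|^2 .
\]
By Jensen's inequality, $2\ln(p'/p)(x)$ is at least the conditional mean of this quantity given $x$ under the old proposal. Integrating against $\pi$ gives \eqref{eq:em}.

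We have $F(m,1)=0$ and $\partial_xF=(m-x)/x^2$, so $F(m,x)\ge0$ for $x$ between $1$ and $m$. For Algorithm~\ref{alg:damped}, this handles the first term, and also the second after diagonalizing $M$. The third is nonnegative because $\xi=\eta b/\alpha$ and $\eta G\le\alpha$.
\end{proof}

\subsubsection{Main result}

\begin{theorem}\label{thm:main}
Let $\nu>0$ and $q\in(0,1/2)$. There are constants $c_1,c_2$, depending only on $\nu$ and $q$, with the following property. Let $f\in\mathcal F_\kappa$ and $\Lambda\ge\ln d$, set
\[
\eta=(2\kappa)^{-c_1},\quad A=(2\kappa)^{c_2},\quad n=\lceil A^2\Lambda^2\rceil,\quad \beta=n^{-4},\quad T=\lceil n^5/A\rceil,
\]
and assume $d\ge n^4$ and $d\ge 3$. Suppose that the statistics of iteration $k$ are exact, or are estimated from $N_k\ge Ad^2n^2\ln((k+2)/\delta)$ independent samples, with $\delta\in(0,1)$. Then each of the following holds with probability at least $1-\delta$.
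\begin{itemize}
\item[$(i)$] If $\sigma_0\ge e^{-\Lambda}|\mu_0-x^*|$, then Algorithm~\ref{alg:damped} reaches $\err_k\le e^{-\Lambda}\err_0$ at some $k\le T$, and all the preceding iterations have $\Delta_i\ge1/A$.
\item[$(ii)$] For any $\mu_0$ and $\sigma_0$, all iterations of Algorithm~\ref{alg:cyclic} have $\Delta_k\ge1/A$, and
\[
\err_k\le\err_0\exp\Big(-\Lambda\Big\lfloor\frac{k-k_*}{n^5}\Big\rfloor\Big)\quad\text{for all }k\ge k_*:=n^5+A\ln\Big(1+\frac{|\mu_0-x^*|}{\sigma_0}\Big).
\]
\end{itemize}
\end{theorem}

With $\Lambda=\ln d$, part $(ii)$ gives the rate $1/(\mathrm{poly}(\kappa)\ln^9d)$, for parameters that depend on neither the starting point nor the desired accuracy. By Corollary~\ref{cor:limit}, the best possible rate is $O(1/\sqrt d)$ with log-concave proposals, and $O(1)$ with Student proposals of fixed $\nu\ge1$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

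The proof has two parts. We first show that the statistic $G$ controls the scale, much like the one-fifth success rule \cite{rechenberg}. It drives the proposal into a regime where the location follows a preconditioned gradient step of size about $1/d$, and where the shape is dilated along that step. We then show that these dilations can only involve a logarithmic number of directions. They must therefore make some of these directions very long, and this cannot happen unless the error falls.

Below, $c\ge1$ is a constant depending only on $\nu$ and $q$, and $K\ge1$ is a quantity bounded by $(2\kappa)^c$. Both may change from line to line, and neither depends on $A$. The exponent $c_1$ is fixed in Lemma~\ref{lem:step}, after which $1/\eta$ counts as a $K$. The exponent $c_2$ is chosen last, so that $K/A$ and $K/n$ are as small as needed. The algorithms use only ranks, so we take $f=h$.

\subsubsection{The statistics of one iteration}

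\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, at every iteration, the estimates $\hat G$, $\hat b$, $\hat M$ are within $1/n$ of $G$, $b$, $M$, in the Euclidean and Frobenius norms.
\end{lemma}

\begin{proof}
The vector $\Theta=(\gamma,\gamma\tilde X,\gamma\tilde X\tilde X^\top)$ has norm at most $cd$. Condition on the past, and let $\epsilon=(\ln(4/\delta')/N)^{1/2}$. By the bounded differences inequality, with probability $1-\delta'$, the sample mean of $\Theta\mathbf 1_S$ is within $cd\epsilon$ of its expectation, and the fraction of samples in $S$ is within $\epsilon$ of $q$. The samples in $S$ and the best $\lceil qN\rceil$ samples form nested sets. The total error is therefore at most $cd\epsilon$. We take $\delta'=\delta/(k+2)^2$ and sum over $k$.
\end{proof}

We work on this event from now on. Call a proposal \emph{regular} if $\|C\|\le2d/n^3$ and $\|\ln C\|_F\le n$. At most $13n^2$ eigenvalues of a regular shape lie outside $[3/4,4/3]$. Since $d\ge n^4$, it follows that
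\begin{equation}\label{eq:regular}
d/2\le\tr C\le2d,\qquad \|\Sigma\|\le4n^{-3}\tr\Sigma .
\end{equation}
All proposals of Algorithm~\ref{alg:cyclic} are regular. Indeed, $\|\ln(C^{-1/2}C'C^{-1/2})\|_F$ is a distance on positive definite matrices \cite[Chapter 6]{bhatia}. So \eqref{eq:apriori} gives $\|\ln C\|_F\le c\beta T\le n$ during an adaptation phase, and the stopping rule bounds $\|C\|$. Relaxation only moves the eigenvalues towards $1$. The same bounds show that every iteration has $\|E\|_F\le2/n$.

For a regular proposal, let
\[
u=x^*-\mu,\quad g=\nabla h(\mu),\quad t=\tr\Sigma,\quad y=|Lg|/t,\quad e=-Lg/|Lg|,\quad Z=e^\top Y ,
\]
where $e$ is any unit vector if $g=0$. Define $V$ by
\begin{equation}\label{eq:V}
r^2\,\big(h(X)-h(\mu)\big)/t=V-yZr .
\end{equation}
Then $W/2\le V\le\kappa W/2$, where $W=|LY|^2/t$ has mean $1$ and variance at most $8n^{-3}$. Let
\[
S(a)=\{V\le yZr+ar^2\}=\{h(X)\le h(\mu)+at\},\qquad \rho=\P(S(0)).
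\]
Thus $\rho$ is the probability of improving on $\mu$. The elite set is $S(a)$ for some $a$, and $a\le0$ if and only if $\rho\ge q$.

Let $\bar V=\E[V\mid r]$, so that $\bar V\ge1/2$. We use the Gaussian inequality $\|\Psi(Y)-\E\Psi(Y)\|_{L^6}\le c\|\,|\nabla\Psi(Y)|\,\|_{L^6}$ \cite{pisier}. Since $|\nabla_YV|\le\kappa(\|\Sigma\|W/t)^{1/2}$ and $\E W^3\le15$, it gives the first of the bounds
\begin{equation}\label{eq:conc}
\|V-\bar V\|_{L^6}\le Kn^{-3/2},\qquad \P\big(|\bar V-yZr-ar^2|\le x\big)\le2x\quad(a\le0,\ 0\le x\le1/4).
\end{equation}
For the second, the event forces $yZr\ge1/4$. Given $r$, this variable is a centered Gaussian, and any such law has density at most $1$ on $[1/4,\infty)$.

\begin{lemma}\label{lem:stats}
Let $q_1=(q+1/2)/2$. There are $\varepsilon_0\in[1/K,(q_1-q)/2]$ and $\bar y\in[\kappa,c\kappa]$ such that every regular proposal has the following properties.
\begin{itemize}
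\item[$(i)$] $(|u|^2+t)/K\le\err\le K(|u|^2+t)$.
\item[$(ii)$] If $\rho\le q+\varepsilon_0$, then $G\ge1+\varepsilon_0$. As a function of $\ln\sigma$, $\rho$ is nonincreasing and $c$-Lipschitz, with derivative at most $-1/K$ wherever $\rho\in[q,q_1]$.
\item[$(iii)$] If $y\ge\bar y/2$, then $\rho\ge q$ and $G\le1-1/c$.
\item[$(iv)$] Call the proposal \emph{balanced} if $\rho\ge q$ and $y\le2\bar y$. In that case $y\ge1/c$, and there are $\bar b,m\in[1/K,K]$ with
\[
|b-\bar b\,e|\le K/n,\qquad \|M-I-m\,ee^\top\|_F\le K/n .
\]
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The error $\err$ is within a factor $2\kappa$ of the $q$-quantile of
\[
|X-x^*|^2=|u|^2-2u^\top LY/r+tW/r^2 .
\]
The upper bound follows because $W/r^2\le c$ with probability greater than $q$. By Chebyshev's inequality and \eqref{eq:regular}, we have $|u^\top LY|\le|u|\sqrt t/2$ and $W\ge1/2$ outside an event of probability $cn^{-3}$. Then $|X-x^*|^2\ge(|u|^2+t/r^2)/8$. Since $r\le c$ with probability $1-q/2$, the lower bound follows.

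$(ii)$ Let $a\ge0$. The sublevel set that defines $S(a)$ is convex and contains $\mu$, so $S(a)=\{r\ge r_*(Y)\}$ for some $r_*\in(0,\infty]$. Let $\chi(x)$ be $x$ times the density of $r$ at $x$. It is proportional to $x^\nu e^{-\nu x^2/2}$. With $J=\E\chi(r_*)$, differentiating $\chi$ gives
\begin{equation}\label{eq:J}
\nu\,\E\big[(r^2-1)\mathbf 1_{S(a)}\big]=J .
\end{equation}
For $a=0$, $r_*$ is proportional to $\sigma$, so $d\rho/d\ln\sigma=-J\in[-c,0]$.

We claim that $J\ge1/K$ whenever $a\ge0$ and $q\le\P(S(a))\le q_1$. First,
\begin{equation}\label{eq:half}
\P(S(a))\ge\P(Z\ge0,\ yZr+ar^2\ge\kappa)-\P(W>2).
\end{equation}
The first term tends to $1/2$ as $\max(y,a)/\kappa\to\infty$, so $y,a\le c\kappa$. Next, $r_*\le x$ implies $W/2\le c\kappa(|Z|x+x^2)$. This has probability at most $q/4$ for a suitable $x\ge1/(c\kappa)$. Finally, $q\le\P(r\ge r_*)$ gives $\P(r_*\le c)\ge q/2$. So $r_*\in[1/(c\kappa),c]$ with probability at least $q/4$, which proves the claim.

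If $\rho\le q$, the claim and \eqref{eq:J} apply to the elite set and give $G\ge1+1/K$. If $q<\rho\le q+\varepsilon_0$, they apply to $S(0)$, which differs from the elite set by an event of probability at most $\varepsilon_0$. By the Cauchy-Schwarz inequality, $G\ge1+1/K-c\sqrt{\varepsilon_0}$. It suffices to take $\varepsilon_0$ small enough.

$(iii)$ The bound on $\rho$ follows from \eqref{eq:half}. By \eqref{eq:V}, samples are ranked according to $Z/r-V/(yr^2)$, and the second term tends to $0$ in probability, uniformly, as $y/\kappa\to\infty$. The variable $Z/r$ has a fixed, positive, continuous density. So the elite set converges in probability to $\{Z\ge z_qr\}$, where $z_q>0$ because $q<1/2$. Hence $G\to\E[r^2\mid Z\ge z_qr]$. This limit is less than $1$, as $\P(Z\ge z_qr\mid r)$ is strictly decreasing in $r$.

$(iv)$ We have $q\le\rho\le\P(W<1/2)+\P(yZr\ge1/4)$, so $y\ge1/c$. The elite set is $S=S(a)$ with $a\le0$. Define
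\[
\bar S=\{Z\ge\psi\},\qquad \psi=\frac{\bar V-ar^2}{yr}\ge\frac1{2yr}.
\]
Applying \eqref{eq:conc} with $x=n^{-6/5}$ gives $\P(S\triangle\bar S)\le Kn^{-6/5}$. For a unit vector $w$ and a symmetric matrix $B$ with $\|B\|_F=1$, the variables $r\,w^\top Y$ and $Y^\top BY-\tr B$ have $L^6$ norm at most $c$. By H\"older's inequality, replacing $S$ by $\bar S$ changes $\E[rY\mathbf 1_S]$ and $\E[(YY^\top-I)\mathbf 1_S]$ by at most $K/n$. Since $\psi$ depends only on $r$, with $\varphi$ the standard normal density,
\[
\E[rY\mathbf 1_{\bar S}]=\E[r\varphi(\psi)]\,e,\qquad \E[(YY^\top-I)\mathbf 1_{\bar S}]=\E[\psi\varphi(\psi)]\,ee^\top .
\]
We set $\bar b=\E[r\varphi(\psi)]/q$ and $m=\E[\psi\varphi(\psi)]/q$, which are at most $c$. As $\P(\bar S)\ge q/2$, the event $\{\psi\le c,\ 1/c\le r\le c\}$ has probability at least $q/8$. On it, $\psi\ge1/K$. Since $\psi>0$ everywhere, we get $\bar b,m\ge1/K$.
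\end{proof}

\begin{lemma}\label{lem:step}
If $c_1$ is large enough, every iteration of Algorithm~\ref{alg:cyclic} has the following properties, where primes refer to the new proposal.
\begin{itemize}
\item[$(i)$] $\Delta\ge1/K$, and hence $\err'\le\err$.
\item[$(ii)$] If $y\ge\bar y$, then $y/2\le y'\le(1-1/K)y$. If $y\le\bar y$, then $y'\le2\bar y$.
\item[$(iii)$] If $\rho<q$, then $\sigma'\le(1-1/K)\sigma$.
\item[$(iv)$] If the proposal is balanced, so is the new one.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|\alpha-1|\le c\eta$ and $|\xi|\le c\eta$.

$(i)$ The bracket in \eqref{eq:em} equals
\[
\big\langle M-I,\,I-(I+E)^{-1}\big\rangle+\tr\big(I-(I+E)^{-1}\big)-\ln\det(I+E),
\]
which is at least $-c\|E\|_F\ge-c/n$ by \eqref{eq:apriori}. Up to errors $c/n$, the other two terms are at least $\eta(G-1)^2/c$ and $\eta|b|^2/c$. Parts $(ii)$--$(iv)$ of Lemma~\ref{lem:stats} cover all cases and give $|G-1|+|b|\ge1/K$.

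$(ii)$ We have $|L(g'-g)|\le\kappa\|\Sigma\||\xi|\le Kn^{-3}t$ and $\|E\|\le2/n$. Hence $|y'-\sqrt\alpha\,y|\le K(1+y)/n$. When $y\ge\bar y$, Lemma~\ref{lem:stats}$(iii)$ gives $\alpha\le1-\eta/c$. Both statements follow.

$(iii)$ This follows from Lemma~\ref{lem:stats}$(ii)$.

$(iv)$ By $(ii)$, $y'\le2\bar y$. If $y\ge\bar y$, then $y'\ge\bar y/2$, so $\rho'\ge q$. Now let $y\le\bar y$. We first change only the scale, which moves $\rho$ by at most $c\eta$. We fix $c_1$ so that $c\eta\le\varepsilon_0/2$. If $\rho\ge q+\varepsilon_0$, then $\rho$ stays above $q+\varepsilon_0/2$. Otherwise $\ln\sigma$ falls by at least $1/K$, and $\rho$ rises by at least $1/K$, by Lemma~\ref{lem:stats}$(ii)$. In both cases the intermediate proposal has $\rho\ge q+1/K$ and $y\le2\bar y$.

We now change the location and the shape, using the notation of the intermediate proposal. Let $v=\mu'-\mu$, $U=LY/r$ and $U'=L(I+E)^{1/2}Y/r$. Then $\mu'+U'$ has the law of the new proposal, $|v|\le cn^{-3/2}\sqrt t$, and
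\[
\big|h(\mu'+U')-h(\mu')-h(\mu+U)+h(\mu)\big|\le\kappa|v||U'|+|g^\top(U'-U)|+\kappa|U'-U|\,(|U|+|U'|).
\]
Multiplied by $r^2/t$, the right-hand side has mean at most $K/n$. So it exceeds $n^{-1/2}$ with probability at most $Kn^{-1/2}$. By \eqref{eq:conc}, we also have $\P(|V-yZr|\le n^{-1/2})\le Kn^{-1/2}$. In view of \eqref{eq:V}, $\rho$ changes by at most $Kn^{-1/2}$, and therefore $\rho'\ge q$.
\end{proof}

\subsubsection{One adaptation phase}

\begin{lemma}\label{lem:phase}
Consider an adaptation phase, indexed so that it starts at $0$ and ends at $k_1\le T$. If $y_0\le\kappa e^\Lambda$, then $\err_{k_1}\le e^{-\Lambda}\err_0$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:step}$(i)$, $e^{-\Lambda}\err_0<\err_k\le\err_0$ for all $k\le k_1$.

\emph{Step 1: the proposal becomes balanced.} For $k\le n$ we have $\|\ln C_k\|_F\le c\beta n\le1/10$, so $k_1>n$. Let $k_0$ be the first index at which the proposal is balanced. If $y_0>2\bar y$, then by Lemma~\ref{lem:step}$(ii)$, $y_k$ enters $[\bar y,2\bar y]$ within $K\Lambda$ iterations, and the proposal is then balanced. If $y_0\le2\bar y$, this bound persists. For $k<k_0$ we then have $\rho_k<q$, and so $\sigma_k\le(1-1/K)^k\sigma_0$. For such $k\le n$, we also have $|u_k|\le|g_k|\le2y_kt_k/\sigma_k\le Kd\sigma_k$. Lemma~\ref{lem:stats}$(i)$ gives $\err_k\le Kd(1-1/K)^k\err_0$. In both cases, $k_0\le K\Lambda\le n$.

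From now on $k_0\le k\le k_1$, and all proposals are balanced. Define
\[
\Gamma=g^\top Cg,\qquad D=u^\top C^{-1}u,\qquad \zeta=e^\top Ce/d,\qquad \omega=e^\top C^{-1}e=|g|^2/\Gamma ,
\]
where $e=-C^{1/2}g/\sqrt\Gamma$. We have $\sigma=\sqrt\Gamma/(y\tr C)$. By Lemma~\ref{lem:sample}, Lemma~\ref{lem:stats}$(iv)$ and \eqref{eq:regular}, each iteration has the form
\begin{equation}\label{eq:model}
v:=\mu'-\mu=\tau\,C^{1/2}(e+w),\qquad \tau=\theta\sqrt\Gamma/d,\qquad E=\beta\,(m\,ee^\top+R),
\end{equation}
with $\theta,m\in[1/K,K]$ and $|w|,\|R\|_F\le K/n$. We will often use $n/A\le\beta T\le2n/A$.

In particular $C'\succeq(1-K\beta/n)C$, so $I/2\preceq C_k\preceq dI$ throughout. Also $yt\le\|L\||g|$ gives $t\le Kn^{-3}|g|^2\le|u|^2$. So $|u_k|^2$, $|g_k|^2$ and $h(\mu_k)-h(x^*)$ are all within a factor $K$ of $\err_k$. Consequently,
\begin{equation}\label{eq:range}
\ln\Gamma_k,\quad\ln D_k\quad\text{and}\quad\ln\big(h(\mu_k)-h(x^*)\big)\quad\text{each vary by at most }K\Lambda .
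\end{equation}

\emph{Step 2: no direction becomes long, so $k_1=T$.} Let $z=|C^{1/2}(e+w)|^2/d$, so that $|v|^2=\theta^2\Gamma z/d$. We have $|C^{1/2}w|^2\le Kdn^{-5}$, and hence $\zeta\le2z+Kn^{-5}$. Write $Cg=-\sqrt\Gamma\,(v/\tau-C^{1/2}w)$, and use $v^\top(g'-g)\ge|v|^2$ and $|g'-g|\le\kappa|v|$. This gives
\[
\frac{g'^\top Cg'}\Gamma\le1-2\theta z+K\sqrt z\,n^{-5/2}+Kz\,n^{-3}\le1-\theta z+Kn^{-5}.
\]
Since $C'\preceq(1+K\beta)C$ and $n^{-5}\le\beta$, we obtain
\[
\ln\Gamma'\le\ln\Gamma-\zeta/K+K\beta .
\]
By \eqref{eq:range}, $\sum_k\zeta_k\le K(\Lambda+\beta T)\le Kn/A$. On the other hand, \eqref{eq:model} gives $\|C'\|\le(1+K\beta/n)\|C\|+K\beta d\,\zeta$. Therefore
\[
\|C_{k_1}\|\le4+\frac KA\,\frac d{n^3}<\frac d{n^3},
\]
because $d/n^3\ge n$. The phase does not stop early.

\emph{Step 3: dilating a new direction brings the minimizer closer.} Since $z\le cn^{-3}$,
\[
h(\mu)-h(\mu')\ge-g^\top v-\tfrac\kappa2|v|^2\ge\tfrac12\tau\sqrt\Gamma .
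\]
By convexity, $h(\mu)-h(x^*)\le-g^\top u\le\sqrt{\Gamma D}$. Hence
\[
\frac\tau{\sqrt D}\le2\,\frac{h(\mu)-h(\mu')}{h(\mu)-h(x^*)}\le2\ln\frac{h(\mu)-h(x^*)}{h(\mu')-h(x^*)},
\]
and \eqref{eq:range} gives $\sum_k\tau_k/\sqrt{D_k}\le K\Lambda$. Next, \eqref{eq:model} gives
\begin{equation}\label{eq:inverse}
C'^{-1}=C^{-1}-\beta m\,C^{-1/2}ee^\top C^{-1/2}+C^{-1/2}R'C^{-1/2},\qquad\|R'\|_F\le K\beta/n .
\end{equation}
Strong convexity and smoothness yield $-g^\top u\ge|u|^2\ge|u||g|/\kappa$, and $D\le2|u|^2$. Thus
\[
(e^\top C^{-1/2}u)^2=\frac{(g^\top u)^2}\Gamma\ge\frac{\omega D}{2\kappa^2}.
\]
It follows that $D/2\le u^\top C'^{-1}u\le D\,(1-\beta\omega/K+K\beta/n)$. As $u'=u-v$ and $|C'^{-1/2}v|\le2\tau$,
\[
\ln D'\le\ln D-\beta\omega/K+K\beta/n+6\tau/\sqrt D .
\]
Summing, and using \eqref{eq:range} again, we get
\begin{equation}\label{eq:omega}
\beta\sum_k\omega_k\le K\Lambda .
\end{equation}

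\emph{Step 4: only $K\Lambda$ directions are dilated.} Summing \eqref{eq:inverse} from $k_0$ gives $I-C_k^{-1}=P+P'$, where $\|P'\|_F\le1$, $P\succeq0$, and $\tr P\le K\Lambda$ by \eqref{eq:omega}. Since $\|I-C_k^{-1}\|\le1$,
\[
\|I-C_k^{-1}\|_F^2=\langle I-C_k^{-1},P+P'\rangle\le K\Lambda+\|I-C_k^{-1}\|_F .
\]
Hence $\|I-C_k^{-1}\|_F^2\le K\Lambda$. Consider now the function
\[
\Phi(C)=\ln\det C+\tr C^{-1}-d\ge0,
\]
which is the trace-determinant potential of Byrd and Nocedal \cite{bn} applied to $C^{-1}$. For $x\in[1/2,d]$ we have $\ln x+1/x-1\le4(1-1/x)^2\ln d$. Therefore
\begin{equation}\label{eq:upper}
\Phi(C_T)\le K\Lambda\ln d\le K\Lambda^2 .
\end{equation}

\emph{Step 5: the potential grows too much.} We have $\ln\det(I+E)\ge\tr E-\|E\|_F^2$ and $(I+E)^{-1}\succeq I-E$. With \eqref{eq:model} and Step 4, these give
\[
\Phi(C')-\Phi(C)\ge\langle I-C^{-1},E\rangle-\|E\|_F^2\ge\beta m(1-\omega)-K\beta\sqrt\Lambda/n .
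\]
We sum from $k_0$ to $T-1$. Using \eqref{eq:omega} and $\beta(T-k_0)\ge n/(2A)\ge A\Lambda^2/2$, we find
\[
\Phi(C_T)\ge A\Lambda^2/K-K\Lambda .
\]
This contradicts \eqref{eq:upper} when $c_2$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $y_0=|g_0|/(d\sigma_0)\le\kappa|\mu_0-x^*|/\sigma_0$. Algorithm~\ref{alg:damped} coincides with Algorithm~\ref{alg:cyclic} until the end of the first adaptation phase. So $(i)$ follows from Lemmas~\ref{lem:step}$(i)$ and \ref{lem:phase}.

For $(ii)$, Lemma~\ref{lem:step} gives $\Delta_k\ge1/A$ and $y_k\le\max(2\bar y,(1-1/K)^ky_0)$ for all $k$. Thus $y_k\le2\bar y\le\kappa e^\Lambda$ as soon as $k\ge K\ln(1+|\mu_0-x^*|/\sigma_0)$. A cycle lasts at most $T+n^2\le n^5$ iterations and ends with $C=I$. So some cycle starts by iteration $k_*$ from which on Lemma~\ref{lem:phase} applies to every adaptation phase. Each of these phases divides the error by $e^\Lambda$, and the error never increases.
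\end{proof}

\subsection{Discussion}

Theorems~\ref{thm:limit} and \ref{thm:main} together say how the degree of freedom should be chosen when iterations are the cost. On well-conditioned objectives in high dimension, any fixed $\nu$ gives a polylogarithmic cost per digit of accuracy. Keeping $\nu_k\ge d^a$, for some $a\in(0,1]$, forces a cost of order at least $d^{a/2}$, however the proposals are updated. The useful feature of the Student law is that the norm of a sample fluctuates by a constant factor, so that proposals with different scales overlap. The escape from local minima plays no part.

Heavy tails are not sufficient by themselves, which agrees with the negative findings for isotropic mutations \cite{rudolph,whenheavy}.

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, take any Student proposals with $\Sigma_k=\sigma_k^2I$ that satisfy \eqref{eq:dd}, with $d\sigma_0^2\le|u_0|^2$. Since $\err_k\le\err_0$, Lemma~\ref{lem:stats}$(i)$ gives $d\sigma_k^2\le K|u_0|^2$. For any event $B$, $\pi(B)\ln(1/p(B))\le KL(\pi,p)+\ln2$. So, for any unit vector $w$ and $j\in\{k,k+1\}$, the slab $\{|w^\top(x-\mu_j)|\le c\sigma_j\}$ has $\pi_k$-mass above $1/2$. The two slabs meet, and hence $|\mu_{k+1}-\mu_k|\le K|u_0|/\sqrt d$. Halving the distance to $x^*$ then takes at least $\sqrt d/K$ iterations.
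\end{remark}

The speed-up therefore comes from combining heavy tails with shape adaptation. The tails let the scale contract quickly, while the shape makes a few directions long, in the manner of the space dilation methods of Shor \cite{shor}. The algorithm adapts a full $d\times d$ matrix, but Step 4 shows that the number of directions it has to learn is logarithmic in $d$.

Our results have clear limits. They count iterations, not evaluations of $f$, and each iteration uses more than $d^2$ samples. We have not optimized the exponents, and the separation that we prove is asymptotic, not one at practical dimensions. We make no claim about the undamped update \eqref{eq:alg4}.

\section{Conclusion and perspectives}\label{section:perspectives}\label{sec:concl}

We have turned the divergence-decrease condition, a guarantee on one iteration, into bounds on the total number of iterations. With log-concave proposals, or with the mixture-based algorithm on log-concave components, the rate on a strongly convex objective is at most of order $1/\sqrt d$. With Student proposals, a damped maximum likelihood algorithm attains a rate $1/\mathrm{poly}(\kappa,\ln d)$ on smooth strongly convex objectives in high dimension, with finite samples.

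Several questions remain. The power of $\ln d$ that is really needed is unknown. Our proof does not use the affine invariance of Algorithm~\ref{alg:damped}, which might remove $\kappa$ from the asymptotic rate. It would also be useful to know whether the relaxation phase can be dropped at all accuracies, and whether a low-rank shape matrix allows the same speed with $d\,\mathrm{polylog}(d)$ samples per iteration.

\end{document}
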